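# Posterior Normality without Fisher Information: The Shape Parameter in Weibull Mixture Models for Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semiparametric Weibull mixture accelerated failure time model, the shape parameter $\alpha$ separates duration dependence from unobserved heterogeneity. Its efficient Fisher information is zero. The limit of its posterior distribution is obtained for right censored data and a fixed Dirichlet process prior. It is assumed that the model is correct, the prior has compact support and a smooth positive base density, the true mixing distribution fills an interval, covariates and follow-up are bounded, and the mixing and censoring distributions obey power-type bounds. The posterior of $\alpha$ is then asymptotically normal, with standard deviation an explicit multiple of $\log n/(\sqrt n\log\log n)$. Credible intervals have asymptotically exact coverage, and both the rate and the constant are locally asymptotically minimax. The conclusions persist for the $N$-atom Dirichlet approximation used in computation if $N/(\log n)^4\to\infty$.

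## 1. Introduction

The hazard observed in a population may fall because individual hazards fall, or because frail subjects fail first. Heckman and Singer (1984) proposed to separate these explanations by combining a Weibull hazard with an unspecified mixing distribution. The result is both a mixed proportional hazards model and an accelerated failure time (AFT) model. Its shape parameter $\alpha$ determines whether the risk of an individual rises or falls with time.

Inference on $\alpha$ is known to be irregular. Honoré (1990) constructed estimators whose rates approach $n^{-1/3}$. Hahn (1994) showed that the information matrix is singular; see also Ishwaran (1999) and Ridder and Woutersen (2003). Ishwaran (1996) obtained optimal polynomial rates under moment constraints on the mixing distribution. These results do not determine the optimal rate for bounded heterogeneity, nor the limiting behavior of likelihood based procedures.

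On the Bayesian side, Ghosh and Ghosal (2006) placed a Dirichlet process prior on the mixing distribution and proved posterior consistency for censored data under compactness assumptions. In their simulations, credible intervals had nearly nominal coverage for the regression coefficients $\beta$ and also for $\alpha$. The semiparametric Bernstein–von Mises theorems available for mixtures (Chae et al., 2019, Franssen et al., 2024) require positive information and therefore say nothing about $\alpha$. Bariletto et al. (2026) give contraction rates for a common kernel scale in other infinite mixtures, but no limit distribution. Posterior normality with correct coverage at rates slightly slower than $n^{-1/2}$ is known in conjugate Gaussian inverse problems (Knapik et al., 2011), where the posterior is explicit.

We work in the compact setting of Ghosh and Ghosal (2006), with bounded follow-up and a true mixing distribution that fills an interval. Under the conditions of Section 2 we establish (a) a Bernstein–von Mises theorem for $\alpha$, jointly with $\beta$, with explicit rate and variance, and (b) a matching minimax lower bound, together with validity of the credible intervals along all contiguous sequences in the model.

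The rate arises as follows. The data determine about $k=\log n/(2\log\log n)$ moments of the mixing distribution. These act as a polynomial nuisance parameter of degree $k$, which leaves information of order $k^{-2}$ for $\alpha$. The moments of order close to $k$ are the difficulty, because the prior competes with the data there and could bias $\alpha$. We control them by showing that the canonical moments of a Dirichlet process are only weakly dependent. This step rests on the matrix model of Killip and Nenciu (2004). For special base measures, Nakano et al. (2026) obtained the Dirichlet process from that model with exactly independent coefficients.

Section 2 describes the model and the assumptions. Section 3 states the main results, and Section 4 treats the finite approximation to the prior. All proofs are in the Appendices.

## 2. Weibull Mixture AFT Regression Model

Let $T$ be a failure time, $C$ a censoring time and $Z\in\mathbb R^d$ a covariate. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Given $Z$, the times $T$ and $C$ are independent. The law of $(C,Z)$ is fixed, and

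$$\Pr(T>t\mid Z=z)=\int\exp\{-(te^{-z^T\beta}/\mu)^\alpha\}\,dH(\mu).$$

The prior $\Pi$ on $\theta=(\alpha,\beta,H)$ is that of Ghosh and Ghosal (2006): $(\alpha,\beta)$ has density $\pi$ and, independently, $H\sim DP(M,H_b)$ with a fixed precision $M>0$.

The data follow the model with $\theta_0=(\alpha_0,\beta_0,H_0)$. The residual time $(Te^{-Z^T\beta_0})^{\alpha_0}$ then has survival function, density and hazard

$$L_0(s)=\int e^{-s\mu^{-\alpha_0}}dH_0(\mu),\qquad f_0=-L_0',\qquad\lambda_0=f_0/L_0 .$$

Put $\tilde C=(Ce^{-Z^T\beta_0})^{\alpha_0}$ and $G(s)=\Pr(\tilde C\ge s)$, and let $\tau$ be the essential supremum of $\tilde C$. We assume the following, for some $c>0$ and $\gamma\in(0,1]$.

**(A1)** $Z$ is bounded and has a nonsingular covariance matrix.

**(A2)** $\pi$ has compact support in $(0,\infty)\times\mathbb R^d$ and is positive and continuous at $(\alpha_0,\beta_0)$. The support of $H_b$ is a compact interval $\mathbb I\subset(0,\infty)$, on which it has a positive, continuously differentiable density.

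**(A3)** The support of $H_0$ is a nondegenerate interval $\mathbb I_0\subset\mathbb I$, and every subinterval of $\mathbb I_0$ of length $l$ has mass at least $cl^{1/\gamma}$.

**(A4)** $0<\tau<\infty$, and $1-G(s)\le s^\gamma/c$ and $G(s)\ge c(\tau-s)^{1/\gamma}$ for $0<s<\tau$.

The interval $\mathbb I_0$ need not be known, and $H_0$ need not be smooth. Censoring may depend on the covariates and may have atoms. For example, (A4) holds in a trial with finitely many arms and a common closing time. The parameter space $\Theta$ consists of all $\theta$ with $(\alpha,\beta)$ in the support of $\pi$ and $H(\mathbb I)=1$.

## 3. Asymptotic Normality of Posterior Distribution

Let $A(s)=1+s\lambda_0'(s)/\lambda_0(s)$, and define

$$\sigma_n=\frac{\alpha_0}{2\sqrt{\tau\lambda_0(0)}}\,\frac{\log n}{\sqrt n\,\log\log n},\qquad
\mathcal I=\alpha_0^2\int_0^\tau\operatorname{Var}(Z\mid\tilde C\ge s)A(s)^2G(s)f_0(s)\,ds .$$

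Here $\lambda_0(0)=\int\mu^{-\alpha_0}dH_0$ is the mean frailty. The matrix $\mathcal I$ is the efficient information for $\beta$ in the censored AFT model with unknown baseline (Ritov and Wellner, 1988). It is positive definite because its integrand is so near $s=0$. Let $(\hat\alpha_n,\hat\beta_n,\hat H_n)$ maximize the likelihood over $\Theta$.

**Theorem 1.** *Under (A1)–(A4), the total variation distance between the posterior distribution of*

$$\big((\alpha-\hat\alpha_n)/\sigma_n,\ \sqrt n\,\mathcal I^{1/2}(\beta-\hat\beta_n)\big)$$

*and $N_{d+1}(0,I)$ tends to zero in probability. Moreover,*

$$\big((\hat\alpha_n-\alpha_0)/\sigma_n,\ \sqrt n\,\mathcal I^{1/2}(\hat\beta_n-\beta_0)\big)\Rightarrow N_{d+1}(0,I).$$

The limit does not involve $M$, $H_b$ or $\mathbb I$. Censoring enters $\sigma_n$ only through $\tau$. Thus doubling all censoring times divides the asymptotic variance by $2^{\alpha_0}$, although $\alpha$ is already identified by the shortest failure times.

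Since the information for $\alpha$ vanishes, its optimality needs a separate statement.

**Theorem 2.** *Assume (A1)–(A4).*

*(a) Let $\theta_n=(\alpha_n,\beta_n,H_n)\in\Theta$ be such that the law of the sample is contiguous to its law under $\theta_0$. Under $\theta_n$, we have $(\hat\alpha_n-\alpha_n)/\sigma_n\Rightarrow N(0,1)$, and the same holds for the posterior median. The probability that an equal-tailed credible interval contains $\alpha_n$ tends to its nominal level.*

*(b) For each $t\in\mathbb R$ there are distributions $H_{n,t}$, with $dH_{n,t}/dH_0\to1$ uniformly, such that the parameters $\theta_{n,t}=(\alpha_0+t\sigma_n,\beta_0,H_{n,t})$ are contiguous to $\theta_0$ and have the following property. For all estimators $\tilde\alpha_n$ and all continuous nondecreasing $L:[0,\infty)\to[0,\infty)$,*

$$\sup_{\mathcal T\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}\ E_{\theta_{n,t}}L\Big(\frac{|\tilde\alpha_n-\alpha_0-t\sigma_n|}{\sigma_n}\Big)\ \ge\ E\,L(|N(0,1)|).$$

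By (a), the posterior median and $\hat\alpha_n$ attain this bound for bounded $L$.

The approximations improve only logarithmically in $n$, so $\sigma_n$ should not be used as a finite sample standard error. The theorems do not cover finitely supported $H_0$, unbounded heterogeneity or unbounded follow-up. The simulation design of Ghosh and Ghosal (2006) has the last two features.

## 4. Model Fitting with Finitely Many Atoms

In computation, $H$ is often replaced by $\sum_{i=1}^Nq_i\delta_{\mu_i}$, where the $\mu_i$ are i.i.d. $H_b$ and the weights are independently Dirichlet$(M/N,\dots,M/N)$ (Ishwaran and Zarepour, 2002). Ghosh and Ghosal (2006) took $N=\sqrt n$ and asked what order of $N$ is needed. A power of $\log n$ is enough.

**Theorem 3.** *Assume (A1)–(A4).*

*(a) If $N/(\log n)^4\to\infty$, the total variation distance between the posterior distributions of $(\alpha,\beta)$ under the finite prior and under $\Pi$ tends to zero in probability. Hence Theorems 1 and 2(a) hold for the finite prior.*

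*(b) If $N\le(\frac14-\epsilon)\log n/\log\log n$ for some $\epsilon>0$, then for every fixed $B$ and all large $n$, no $\theta\in\Theta$ with at most $N$ atoms gives a law of $(X,\Delta,Z)$ within Hellinger distance $(\log n)^B/\sqrt n$ of the true law.*

We do not determine the smallest $N$ for which Theorem 1 remains true.

## Appendix A: Proof of the Main Result

We begin with a general property of the Dirichlet process. From now on $C$ and $c$ denote positive constants that may change between occurrences. Two classical facts are used repeatedly. By *Markov's inequality*, a polynomial $q$ of degree $m$ on an interval of length $l$ satisfies $\|q'\|_\infty\le2m^2\|q\|_\infty/l$. By *Bernstein's theorem*, a function that is analytic and bounded on a fixed complex neighborhood of an interval has geometrically decreasing Chebyshev coefficients. It is therefore approximated, with its derivative, within $Ce^{-cm}$ by a polynomial of degree $m$.

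For a probability measure on $[0,1]$ with moments $\mu_j$, let $\mu_j^-$ and $\mu_j^+$ be the extreme values of the $j$th moment given the lower ones. The canonical moments are $p_j=(\mu_j-\mu_j^-)/(\mu_j^+-\mu_j^-)$. Other intervals are handled by an affine map. The following facts are in Dette and Studden (1997, Chapters 1–3).

**(C1)** The map $(p_1,\dots,p_m)\mapsto(\mu_1,\dots,\mu_m)$ takes $(0,1)^m$ bijectively to the interior of the moment space, with Jacobian $\prod_j\{p_j(1-p_j)\}^{m-j}$. It takes $[0,1]^m$ onto the whole moment space. The moment $\mu_j$ is a polynomial in $p_1,\dots,p_j$ of degree at most $j$ in each variable.

**(C2)** The numbers $\mu_j-\mu_j^-$ and $\mu_j^+-\mu_j$ are the smallest integrals of polynomials of degree $j$ that are nonnegative on $[0,1]$ and have leading coefficient $1$ and $-1$, respectively.

**(C3)** Put $t_0=0$, $t_1=p_1$ and $t_j=(1-p_{j-1})p_j$. The atoms of the $N$-point measure with canonical moments $p_1,\dots,p_{2N-1}$ are the eigenvalues of the $N\times N$ symmetric tridiagonal matrix with diagonal entries $t_{2i-2}+t_{2i-1}$ and off-diagonal entries $(t_{2i-1}t_{2i})^{1/2}$.

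**Proposition 1.** *Let $H_b$ have a positive, continuously differentiable density $g$ on $[0,1]$, and let $H\sim DP(M,H_b)$. Relative to the product of the laws $\mathrm{Beta}(M+1,M+1)$ for odd $j$ and $\mathrm{Beta}(M,M+2)$ for even $j$, the vector $(p_1,\dots,p_J)$ has a density $e^{\Phi_J}$ satisfying*

$$|\Phi_J(p)-\Phi_J(p')|\le C\sum_j|p_j-p_j'|^{1/4},\tag{1}$$

*where $C$ does not depend on $J$.*

**Proof.** Let $u_1,\dots,u_N$ have density proportional to $\prod_{i<l}|u_i-u_l|^{2M/N}$ on $[0,1]^N$, and give them independent Dirichlet$(M/N,\dots,M/N)$ weights. By Killip and Nenciu (2004, Theorem 2 and Proposition 5.3), whose coefficients are $2p_j-1$, the canonical moments of this measure are independent, with

$$p_{2i-1}\sim\mathrm{Beta}(M_i+1,M_i+1),\qquad p_{2i}\sim\mathrm{Beta}(M_i,M_{i+1}+2),\qquad M_i=M(1-i/N).$$

Let $U(u)=\int\log|u-u'|\,dH_b(u')$ and $V=2MU-\log g$. Integration by parts shows that $U'$ has only logarithmic singularities at the endpoints, so $V'\in L_2$. Reweight the law above by $\exp\{-\sum_iV(u_i)\}$.

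Changing one $p_j$ by $\delta$ perturbs the matrix in (C3) by a matrix of rank at most 3 and trace norm at most $C\delta^{1/2}$. By the Weyl and Lidskii inequalities (Bhatia, 1997, Chapter III), the eigenvalue counting function changes by at most 3 pointwise and by at most $C\delta^{1/2}$ in $L_1$. It therefore changes by at most $C\delta^{1/4}$ in $L_2$, and $\sum_iV(u_i)$ changes by at most $C\|V'\|_2\delta^{1/4}$. Integrating out the later coordinates gives (1) for the reweighted law, relative to its beta product and uniformly in $N$.

It remains to let $N\to\infty$. Relative to $H_b^N$, the atoms have density proportional to $e^{MN\mathcal E_N}$, where

$$\mathcal E_N=N^{-2}\sum_{i\ne l}\log|u_i-u_l|-2N^{-1}\sum_iU(u_i)+\int U\,dH_b .$$

Under $H_b^N$, the mean of $\mathcal E_N$ is $-N^{-1}\int U\,dH_b\ge0$, so the normalizing constant is at least 1. The function

$$l_\delta(u)=\tfrac12\log(u^2+\delta^2)=\log\delta+\int_0^\infty e^{-\delta t}(1-\cos tu)\,t^{-1}dt$$

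dominates $\log|u|$, and $\iint l_\delta(u-u')\,d\sigma(u)\,d\sigma(u')\le0$ for signed measures $\sigma$ of total mass zero. Take $\sigma$ to be the empirical measure of the atoms minus $H_b$. This gives

$$\mathcal E_N\le3\|l_\delta*g-U\|_\infty+N^{-1}\log(1/\delta).$$

The first term tends to zero with $\delta$, so the density of the atoms is at most $e^{o(N)}$. By Hoeffding's inequality their empirical measure converges weakly, in probability, to $H_b$.

Given the atoms, the random measure is a Dirichlet process with precision $M$ and this empirical measure as base. It therefore converges in law to $DP(M,H_b)$ (Ghosal and van der Vaart, 2017, Theorem 4.16). The beta densities converge in $L_1$, and the log densities satisfying (1) are uniformly bounded and equicontinuous. A uniformly convergent subsequence yields the claim. □

By (1), for $\delta\le1/2$, any $l$ coordinates and any target values in $[0,1]$,

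$$\Pr(\text{each of these coordinates is within }\delta\text{ of its target}\mid\text{the other coordinates})\ge(c\delta^C)^l.\tag{2}$$

**Change of variables.** Replace $\mu$ by $v=\mu^{-\alpha_0}$ and $X$ by $(Xe^{-Z^T\beta_0})^{\alpha_0}\in(0,\tau]$, keeping the names $H,\mathbb I,\mathbb I_0,X$. This preserves (A2) and (A3). Put $\rho=\alpha/\alpha_0$, $b=\alpha_0(\beta-\beta_0)$ and $\eta=(\rho-1,b)$. With $\tilde s=(se^{-z^Tb})^\rho$, the survival function and density become

$$S_\theta(s|z)=\int e^{-v^\rho\tilde s}dH,\qquad f_\theta(s|z)=\rho s^{\rho-1}e^{-\rho z^Tb}\int v^\rho e^{-v^\rho\tilde s}dH.\tag{3}$$

The logarithms of the two integrals have uniformly bounded first and second derivatives in $\eta$. At $\eta=0$ we write $L_H,f_H,\lambda_H$ for the survival function, density and hazard. The log likelihood of one observation is $\ell_\theta=\Delta\log f_\theta+(1-\Delta)\log S_\theta$, and $\varrho(\theta)$ is the Hellinger distance of its law from the true law.

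Write $\mathbb I_0=[\bar v-2h/\tau,\bar v+2h/\tau]$, $x=\tau(\bar v-v)/(2h)$ and $y=2s/\tau-1$. Let $Q$ be the law of $x$ under the probability measure proportional to $e^{-\tau v/2}dH(v)$. Its true value $Q_0$ has support $[-1,1]$, and

$$L_H(s)=L_H(\tau/2)e^{-\bar v(s-\tau/2)}\phi_Q(y),\qquad\phi_Q(y)=\int e^{hxy}dQ(x).\tag{4}$$

Put $\phi_0=\phi_{Q_0}$. Canonical moments of $Q$ refer to the image of $\mathbb I$, and those of $Q_0$ are denoted by $p_j^0$. Functions of $y\in[-1,1]$ are also regarded as functions of $s\in[0,\tau]$, and primes denote $d/ds$. For a polynomial in $x$ or $y$, $\|\cdot\|_\infty$ is the supremum over $[-1,1]$.

**Scales.** Let $a_m=(h/4)^m/m!$, and let $k$ be the largest integer with $a_k\ge n^{-1/2}$. Then

$$k\sim\frac{\log n}{2\log\log n},\qquad n^{-1/2}\le a_k\le Ckn^{-1/2}.$$

Choose an integer $w\in[\log^2k,\log^2k+2]$ with $k-w$ even, and put

$$m_1=k-2w,\quad m_2=k-w,\quad m_3=k+3w,\quad J=5k,$$

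$$r=\sqrt{k/(4h)},\qquad D_m=r^{-2m}/a_m=(16/k)^mm! .$$

For $m\ge k/2$ we have $D_m/D_{m-1}\ge8$ and $D_m\ge1=D_0$. By log-convexity, $D_l\le D_m$ for all $l\le m$. The symbol $\varepsilon_n$ denotes any deterministic sequence that is $O(k^{-C})$ for every $C$, such as $k^Ce^{-cw}$. All statements are for large $n$.

Let $\nu(q)=\int q\,d(Q-Q_0)$ and $\nu_j=\nu(T_j)$, where $T_j$ is the $j$th Chebyshev polynomial. Define

$$F(y)=\sum_{l=1}^J\nu(x^l)(hy)^l/l! .\tag{5}$$

Since $J!=n^{5/2+o(1)}$, the function $\phi_Q-\phi_0-F$ and its derivative are uniformly $O(n^{-2})$. For $B\ge0$, let

$$\Theta_n(B)=\{\theta\in\Theta:\ |\eta|\le k^B/\sqrt n,\ \|F\|_\infty\le k^B/\sqrt n\}.$$

Constants may depend on $B$. We use the Hilbert norm

$$\|g\|^2=E\int_0^\tau g(s,Z)^2I(\tilde C\ge s)f_0(s)\,ds .$$

Finally, let $e_m$ be the residual of $\log s$ after projection on the polynomials of degree at most $m$ in $L_2(0,l)$. Then

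$$\int_0^le_m^2\,ds=\frac{l}{(m+1)^2},\qquad\int_0^lse_m^2\,ds=O(m^{-3}).\tag{6}$$

Indeed, for $l=1$ the Legendre expansion is $e_m=\sum_j(2j+1)c_jP_j(1-2s)$, with $c_j=-I(j>m)/\{j(j+1)\}$. Orthogonality and the three-term recurrence show that the two integrals are $\sum(2j+1)c_j^2$ and $\frac12\sum(j+1)(c_{j+1}-c_j)^2$. General $l$ follows by scaling.

The proof of Theorem 1 uses seven lemmas. The first gives a preliminary rate.

**Lemma 1.** *(a) The posterior probability of $\{\varrho>C\log n/\sqrt n\}$ tends to zero in probability. With probability tending to one, the maximum likelihood estimator lies outside this set, and the prior mean of the likelihood ratio exceeds $e^{-C\log^2n}$.*

*(b) For every $B'$ there is $B$ such that $\varrho(\theta)\le k^{B'}/\sqrt n$ implies $\theta\in\Theta_n(B)$.*

**Proof.** (a) We use moment matching, as in Ghosal and van der Vaart (2001). Suppose that $|\eta-\eta'|\le\delta$ and that the first $C\log(1/\delta)$ Chebyshev moments of $H$ and $H'$ on $\mathbb I$ differ by at most $\delta$. Bernstein's theorem, applied to the integrands in (3), gives

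$$|\ell_\theta-\ell_{\theta'}|\le C\delta(1+\Delta|\log X|).\tag{7}$$

Hence the bracketing entropy is $O(\log^2(1/\delta))$, both for the densities in Hellinger distance and for $\{\ell_\theta\}$ in $L_2$.

By (C1) and Markov's inequality, the $j$th Chebyshev moment on $\mathbb I$ is $2j^2$-Lipschitz in each canonical moment. Thus (2) shows that (7), with $\theta'=\theta_0$ and $\delta=1/n$, holds on a set of prior mass at least $e^{-C\log^2n}$. These are the entropy and prior mass conditions for the rate $\log n/\sqrt n$. The assertions follow from Ghosal et al. (2000, Theorem 2.1 and Lemma 8.1) and Wong and Shen (1995, Theorem 1).

(b) Put $\chi=\log(f_\theta/f_0)$. We have $|\chi|\le C(1+|\log s|)$ and $|\chi|\le(2+|\chi|)|e^{\chi/2}-1|$. Splitting the integral at $s=n^{-2}$ gives $\|\chi\|\le C(\varrho\log n+n^{-1/2})$. By (3), uniformly,

$$\chi=\log(f_H/f_0)+\{(\rho-1)\log s-z^Tb\}(1+sf_H'/f_H)+(\rho-1)\psi_H(s)+O(|\eta|^2),\tag{8}$$

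where $\psi_H$ is bounded on $[0,\tau]$. Fix $s_0$ so small that $\operatorname{Var}(Z\mid\tilde C\ge s_0)$ is nonsingular and that, on the disc $|s|\le2s_0$, the functions $\log(f_H/f_0)$ and $\psi_H$ are analytic and uniformly bounded and $|sf_H'/f_H|\le1/2$.

Divide (8) by $1+sf_H'/f_H$, and replace the analytic terms by their Taylor polynomials of degree $m$ on $[0,s_0]$. By (6),

$$\|\chi\|+|\eta|^2+2^{-m}\ge c\{|b|+|\rho-1|/(m+1)\}.$$

Taking $m=\lceil2\log_2(1/|\eta|)\rceil$ yields $\|\chi\|\ge c|\eta|/\log(1/|\eta|)$ for small $\eta\neq 0$. For the remaining $\eta\ne0$, $\|\chi\|$ is bounded away from zero by compactness: if $\|\chi\|=0$, letting $s\to0$ forces $\rho=1$ and then $b=0$. Hence $|\eta|\le k^C/\sqrt n$.

Now (8) gives $\|f_H-f_0\|\le k^C/\sqrt n$. On $[0,\tau(1-k^{-3})]$ we have $G\ge k^{-C}$, so integration gives $|L_H-L_0|\le k^C/\sqrt n$ there. By (4) the same bound holds for $F$, and Markov's inequality extends it to $[0,\tau]$. □

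For a polynomial $q=\sum q_jT_j$, put $|q|_r=\sum|q_j|r^j$. Let $\mathsf T_mq$ and $q^{[m]}$ be its Chebyshev and Taylor truncations at degree $m$. Directly from the definitions,

$$|\mathsf T_mq|_r\le4r^m\|q\|_\infty,\qquad r^m\|q-\mathsf T_mq\|_\infty\le|q-\mathsf T_mq|_r\le\min\{|q|_r,|q-q^{[m]}|_r\}.\tag{9}$$

Let $|\nu|_*=\max_{j\le J}|\nu_j|r^{-j}$, so that $|\nu(q)|\le|\nu|_*|q|_r$ when $\deg q\le J$.

**Lemma 2.** *Let $\nu$ be any linear functional on the polynomials of degree at most $J$ with $\nu(1)=0$, and define $F$ by (5). For $k/2\le m\le2k$:*

*(a) $|F-F^{[m]}|_r\le C|\nu|_*/D_m$.*

*(b) $|\nu_j|\le CkD_mr^j|F|_r$ for $j\le m$. If $\deg F\le m$, this holds for all $j\le J$.*

**Proof.** Note that $J/r^2$ is bounded. For $l\le J$ we have $|x^l|_r\le2^{1-l}(r+1/r)^l\le C(r/2)^l$. The $l$th term of (5) therefore has norm at most $C|\nu|_*/D_l$. Summing over $l>m$ gives (a).

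On the circle of radius $(r-1/r)/2$ we have $|T_j|\le r^j$. By Cauchy's estimate, the coefficient of the $l$th power in a polynomial $q$ is at most $C(2/r)^l|q|_r$ for $l\le J$. Apply this to $F$ to bound $\nu(x^l)$, and also apply it to $T_j$. The contribution of $x^l$ to $\nu(T_j)$ is then at most $Cr^jD_l|F|_r$. In both cases of (b), only $l\le m$ contribute. □

Let $\mathcal K$ denote the cube $\max_{j\le m_2}|\nu_j|\le2^{-w}$.

**Lemma 3.** *There is a constant $R\ge1$ with the following properties.*

*(a) For every $Q$, every even $m$ and $j\ge m$, we have $|\nu_j|\le R^{j-m}(4+|\nu_m|)$.*

*(b) All points of $\mathcal K$ correspond to interior points of the moment space of order $m_2$. On $\mathcal K$, the functions $\log\{p_j/(1-p_j)\}$, $j\le m_2$, are $k^C$-Lipschitz in the maximum norm.*

*(c) Let $m\in\{m_2,m_3\}$. On the set of $p\in[0,1]^J$ with $|p_i-p_i^0|\le k^{-4}$ for all $i\le m$,*

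$$|\nu_j|\le CR^{(j-m)_+},\qquad|\partial\nu_j/\partial p_i|\le k^CR^{(j-m)_+}\qquad(i\le m,\ j\le J).$$

**Proof.** (a) On the bounded range of $x$, we have $|T_j|\le R^{j-m}(T_m+2)$ for a suitable $R$. Integrate this inequality.

(b) A polynomial of degree at most $2J$ exceeds half its maximum modulus on a subinterval of $[-1,1]$ of length $ck^{-2}$. By (A3),

$$\|q\|_\infty\le k^C\int|q|\,dQ_0 .\tag{10}$$

Let $q\not\equiv0$ have degree at most $m_2$ and be nonnegative on the image of $\mathbb I$. Changing each $\nu_j$ by at most $\delta$ changes $\int q\,dQ_0+\nu(q)$ by at most $2k\delta\|q\|_\infty\le k^C\delta\int q\,dQ_0$. So this quantity is positive on $\mathcal K$, which characterizes interior points. Its logarithm is $k^C$-Lipschitz, uniformly in $q$. Now use (C2).

(c) Let $2N-1$ be the largest odd integer not exceeding $m$. The matrices in (C3) for $p$ and $p^0$ differ by $O(k^{-2})$ in norm. On the $x$ scale, the eigenvalues of the latter are the Gauss nodes of $Q_0$, which lie in $[-1,1]$. Those of the former lie in $[-1-Ck^{-2},1+Ck^{-2}]$, where $|T_j|\le C$ for $j\le J$. Hence $|\nu_j|\le C$ for $j\le2N-1$, and (a) gives the first bound. The second follows from (C1) and Markov's inequality in the variable $p_i$. □

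**Lemma 4.** *On $\Theta_n(B)$,*

$$\max_{j\le m_2}|\nu_j|\le4^{-w},\qquad|\nu|_*\le5r^{-m_2},\qquad\|F-\mathsf T_{m_3}F\|_\infty\le\varepsilon_n/\sqrt n .$$

**Proof.** Let $\bar\nu=\max_{j\le m_2}|\nu_j|r^{m_2-j}$. Since $R\le r$, Lemma 3(a) gives $|\nu|_*\le(4+\bar\nu)r^{-m_2}$. By (9) and Lemma 2(a),

$$|F|_r\le4r^kk^Ba_k+C|\nu|_*/D_k=(4k^Br^{-k}+C|\nu|_*)/D_k .$$

Lemma 2(b) and $D_{m_2}/D_k\le8^{-w}$ now give $\bar\nu\le k^C8^{-w}(5+\bar\nu)$. Thus $\bar\nu\le4^{-w}$, which proves the first two bounds. By (9) and Lemma 2(a) again,

$$\|F-\mathsf T_{m_3}F\|_\infty\le Cr^{-m_3-m_2}/D_{m_3}=Ca_{m_3}r^{4w}\le a_k(C/k)^w.\qquad\square$$

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ that vanish at $y=0$. Define a projection of $\mathcal P_J$ onto $\mathcal P_{m_1}$ by $\mathsf SF=\mathsf T_{m_1}F-(\mathsf T_{m_1}F)(0)$. Then

$$|\mathsf SF|_r\le2|F|_r,\qquad\|\mathsf SF\|_\infty\le Ck\|F\|_\infty,\qquad\|F-\mathsf SF\|_\infty\le2r^{-m_1}|F|_r.\tag{11}$$

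When its first $m_2$ moments lie in $\mathcal K$, we describe the first $J$ moments of $Q$ by

$$P^\circ=F^{[m_1]},\qquad\zeta=\big((2^l\nu(x^l))_{m_1<l\le m_2},\ (p_j)_{m_2<j\le J}\big).$$

The last group of coordinates ranges over a closed unit cube. The description is unique in the interior of the moment space, which has prior probability one; on the boundary any description may be used.

The next lemma is the main step. It shows that the prior is locally flat in $\mathsf SF$, and that the remaining moments can be matched at a cost of only $e^{-w^3}$ in prior mass.

**Lemma 5.** *Fix $B$. There are a set $\mathcal Z_n$, a finite nonzero measure $\omega_n$ on it, and polynomials $F_\zeta$ with $\|F_\zeta\|_\infty\le k^{B+2}/\sqrt n$, such that the following hold for every fixed $B'$.*

*(a) Every $\theta\in\Theta_n(B)$ has $\zeta\in\mathcal Z_n$. For $\zeta\in\mathcal Z_n$ and $P\in\mathcal P_{m_1}$ with $\|P\|_\infty\le k^{B'}/\sqrt n$, exactly one $P^\circ$ gives moments in $\mathcal K$ and $\mathsf SF=P$. It satisfies $\|F-P-F_\zeta\|_\infty\le\varepsilon_n/\sqrt n$, with $F=F_\zeta$ when $P=0$.*

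*(b) Uniformly on this set of $(P,\zeta)$, the prior is proportional to $(1+o(1))\,dP\,\omega_n(d\zeta)$.*

*(c) For a suitable $\varepsilon_n$, $\ \omega_n\{\|F_\zeta\|_\infty\le\varepsilon_n/\sqrt n\}\ge e^{-w^3}\omega_n(\mathcal Z_n)$.*

**Proof.** (a) Fix $\zeta$ and take two values of $P^\circ$ with moments in $\mathcal K$. Denote differences by the prefix $\delta$. Since $(\delta F)^{[m_2]}=\delta P^\circ$, Lemma 2(b) applied to $\delta P^\circ$ gives

$$|\delta\nu_j|\le k^CD_{m_1}r^j|\delta P^\circ|_r\tag{12}$$

for $j\le m_2$. By Lemma 3(b), (c) and $R\le r$, the bound extends to all $j\le J$. Lemma 2(a) then yields

$$|\delta F-\delta P^\circ|_r\le k^C(D_{m_1}/D_{m_2})|\delta P^\circ|_r\le\varepsilon_n|\delta P^\circ|_r .\tag{13}$$

So $P^\circ\mapsto\mathsf SF$ is the identity plus an $\varepsilon_n$-Lipschitz map. It is injective, and it changes Lebesgue measure by a factor $(1+O(\varepsilon_n))^{m_1}=1+o(1)$. By (11) and (13),

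$$\|\delta F-\mathsf S\delta F\|_\infty\le\varepsilon_nr^{-m_1}|\mathsf S\delta F|_r .\tag{14}$$

Suppose that some point with the given $\zeta$ satisfies

$$\max_{j\le m_2}|\nu_j|\le4^{-w},\qquad|\mathsf SF|_r\le k^Cr^{m_1}/\sqrt n.\tag{15}$$

For any fixed $C'$, move $P^\circ$ from this point by at most $k^{C'}r^{m_1}/\sqrt n$ in $|\cdot|_r$. By Lemma 2(b), each $\nu_j$ with $j\le m_2$ changes by at most

$$k^Cr^w/(\sqrt n\,a_{m_1})\le k^Cr^w(C/k)^{2w}\le4^{-w}.\tag{16}$$

The whole ball therefore stays in $\mathcal K$. By (9) and the contraction principle, $\mathsf SF$ attains every $P$ with $\|P\|_\infty\le k^{B'}/\sqrt n$.

Let $\mathcal Z_n$ be the set of $\zeta$ for which $\mathsf SF=0$ has a solution in $\mathcal K$ whose polynomial $F=:F_\zeta$ satisfies $\|F_\zeta\|_\infty\le k^{B+2}/\sqrt n$. By Lemma 4, both these solutions and the points of $\Theta_n(B)$ satisfy (15). Part (a) now follows from (9), (11) and (14).

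(b) Multiplying a gamma process $\xi$ by a positive continuous function $g$ changes its law by a density proportional to $\exp\{-\int(1/g-1)\,d\xi\}$ (Tsilevich et al., 2001). Take $g=e^{-\tau v/2}$ and integrate out the independent Gamma$(M)$ total mass. It follows that the prior of $Q$ has density proportional to $\phi_Q(-1)^{-M}$ relative to the Dirichlet process. This factor is $(1+o(1))\phi_0(-1)^{-M}$ on the set considered.

By Lemma 3(b), the ratios $p_j/p_j^0$ and $(1-p_j)/(1-p_j^0)$ are $1+O(\varepsilon_n)$ on $\mathcal K$ for $j\le m_2$. By Proposition 1 and (C1), the Dirichlet process density of $((\nu_j)_{j\le m_2},(p_j)_{m_2<j\le J})$ is thus $1+o(1)$ times its value at $\nu_1=\dots=\nu_{m_2}=0$. The map from $(\nu_j)_{j\le m_2}$ to $P^\circ$ and the first part of $\zeta$ is linear. Hence (b) holds when $\omega_n$ is the product of Lebesgue measure on $\mathbb R^w$ and the conditional Dirichlet process law of $(p_j)_{m_2<j\le J}$ given $p_j=p_j^0$, $j\le m_2$.

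(c) On $\mathcal Z_n$, Lemma 4 gives $|2^l\nu(x^l)|\le Cr^l|\nu|_*\le C$ for $l\le m_2$. So $\omega_n(\mathcal Z_n)\le C^w$.

Consider the set of $\zeta$ whose first $w$ coordinates are at most $r^{-7w}$ in modulus, and for which $|p_j-p_j^0|\le r^{-7w}$ when $m_2<j\le m_3$. By (2), its measure is at least $e^{-Cw^2\log k}\ge C^we^{-w^3}$.

For such a $\zeta$ take $P^\circ=0$. Then $\nu_j=0$ for $j\le m_1$, and the coefficient bound in the proof of Lemma 2 gives $|\nu_j|\le Cr^{-6w}$ for $j\le m_2$. By Lemma 3(b), and Lemma 3(c) with $m=m_3$, we get $|\nu_j|\le k^Cr^{-6w}$ for $j\le m_3$ and $|\nu_j|\le CR^{j-m_3}$ beyond. As $m_3=m_1+5w$, it follows that $|\nu|_*\le Cr^{-m_3}$. Lemma 2(a) now gives

$$|F|_r\le Cr^{-m_3}/D_{m_1}=Cr^{m_1}a_{m_1}r^{-5w}\le\varepsilon_nr^{m_1}/\sqrt n,$$

because $a_{m_1}\le a_k(Ck)^{2w}$. Thus (15) holds, and (11) and (14) show that $\zeta\in\mathcal Z_n$ and $\|F_\zeta\|_\infty\le\varepsilon_n/\sqrt n$. □

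We turn to the likelihood. By (3), the gradient in $\eta$ of the log hazard at $\theta_0$ is

$$\dot\ell=(\dot\ell_\rho,\dot\ell_b)=\big(A(s)\log s+A_1(s),\ -zA(s)\big),$$

where $A$ and $A_1$ are analytic near $[0,\tau]$. Put $\mathcal DF=-(F/\phi_0)'/\lambda_0$. For $F\in\mathcal P_J$ and polynomials $q$ of degree at most $J$,

$$\|\mathcal DF\|_\infty\le Ck^2\|F\|_\infty,\qquad\|F\|_\infty\le k^C\|\mathcal DF\|,\qquad\|q\|_\infty\le k^C\|q\|.\tag{17}$$

The first and last bounds follow from Markov's inequality and (A4). For the second, bound $F=-\phi_0\int_{\tau/2}^s\lambda_0\mathcal DF$ on $[0,\tau(1-k^{-3})]$ and extend by Markov's inequality.

Let $\mathsf m(g)=\Delta g(X,Z)-\int_0^Xg(s,Z)\lambda_0(s)\,ds$, and let $W_n(g)$ be its sum over the sample divided by $\sqrt n$. These martingale integrals have mean zero and covariance $\langle g,g'\rangle$.

**Lemma 6.** *Put $g_\theta=\sqrt n(\eta^T\dot\ell+\mathcal DF)$. Uniformly on $\Theta_n(B)$, the log likelihood ratio of the sample is $W_n(g_\theta)-\frac12\|g_\theta\|^2+o_P(1)$.*

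**Proof.** If $g$ is analytic and bounded on a fixed neighborhood of the range of $x$, then $\int g\,d(Q-Q_0)=O(\varepsilon_n)$. To see this, approximate $g$ by a polynomial of degree $m_2$ and use Lemma 4. The same estimate follows for $H-H_0$. Therefore the gradient in $\eta$ of the log hazard at $(0,H)$ is $\dot\ell+O(\varepsilon_n)$ uniformly; in the difference, $\log s$ appears only multiplied by $s$. By (4), $\log(\lambda_H/\lambda_0)=\mathcal DF+O(k^C/n)$. So the log hazard ratio is

$$\xi_\theta=g_\theta/\sqrt n+O(\varepsilon_n/\sqrt n),\qquad|g_\theta|\le k^C(1+|\log s|).$$

Consider the remainder

$$\ell_\theta-\ell_{\theta_0}-\mathsf m(g_\theta)/\sqrt n=\mathsf m(\xi_\theta-g_\theta/\sqrt n)-\int_0^X(e^{\xi_\theta}-1-\xi_\theta)\lambda_0\,ds .$$

It is bounded by $\varepsilon_n/\sqrt n$, where we may take $\varepsilon_n\ge n^{-1/2}$, and its mean is $-\|g_\theta\|^2/(2n)+O(\varepsilon_n/n)$. The functions $g_\theta$ lie in a space of dimension $O(k)$. Together with (7), this bounds the bracketing entropy of the remainders by $k^C\log^2(1/\delta)$. By the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2), the supremum of their centered sums has expectation at most $k^C\varepsilon_n\to0$. □

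Let $\mathcal W_m=\mathcal D\mathcal P_m$, and let $\Gamma_m$ be the orthogonal projection onto it. Define

$$K_n=\operatorname{diag}\big(k/\sqrt{\tau\lambda_0(0)},\ \alpha_0\mathcal I^{-1/2}\big),\qquad\ell^*=K_n(\dot\ell-\Gamma_{m_1}\dot\ell).$$

**Lemma 7.** *The Gram matrix $\Sigma_n$ of $\ell^*$ tends to the identity, and $\|\Gamma_{m_3}\ell^*\|=O(k^{-c})$.*

**Proof.** Let $m=k+O(w)$, and let $\mathcal Q_m$ be the space of all polynomials of degree at most $m$.

We first compare $\mathcal W_m$ with these spaces. The function $\mathcal DF$ is a combination of $F$ and $F'$ with fixed analytic coefficients. Approximating the coefficients by polynomials of degree $w$ and using (17) shows that each unit vector of $\mathcal W_m$ is within $\varepsilon_n$ of $\mathcal Q_{m+w}$. Conversely, $q=\mathcal D(-\phi_0\int_{\tau/2}^s\lambda_0q)$. Approximating $\phi_0$ and $\lambda_0$ inside the parentheses by polynomials of degree $\lfloor w/3\rfloor$ shows that each unit vector of $\mathcal Q_{m-w}$ is within $\varepsilon_n$ of $\mathcal W_m$. For fixed $g$, therefore,

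$$\operatorname{dist}(g,\mathcal Q_{m+w})-\varepsilon_n\le\operatorname{dist}(g,\mathcal W_m)\le\operatorname{dist}(g,\mathcal Q_{m-w})+\varepsilon_n.\tag{18}$$

Next we show that

$$\operatorname{dist}^2(\dot\ell_\rho,\mathcal Q_m)=\tau\lambda_0(0)k^{-2}\{1+O(k^{-c})\}.\tag{19}$$

Take $l=\tau$ in (6). Approximating $A$ and $A_1$ by polynomials of degree $w$ bounds the distance by $\|Ae_{m-w}\|+\varepsilon_n$. Since $A^2Gf_0\le\lambda_0(0)(1+Cs)$, this gives the upper bound.

For the lower bound, fix an integer $j\ge1/\gamma$, and put $m'=m+w+j$ and $\psi=(1-s/\tau)^je_{m'}$. In $L_2(ds)$, the function $\psi$ is orthogonal to $\mathcal Q_{m+w}$. As $A(s)(1-s/\tau)^j=1+O(s)$, (6) gives, for every $q\in\mathcal Q_m$,

$$\int(\dot\ell_\rho-q)\psi\,ds=\int Ae_m\psi\,ds+O(\varepsilon_n)=\frac{\tau}{(m'+1)^2}+O(k^{-3}).$$

By (A4), (6) and Hölder's inequality,

$$\int\frac{\psi^2}{Gf_0}\,ds\le\frac1{\lambda_0(0)}\int(1+Cs^\gamma)e_{m'}^2\,ds=\frac{\tau\{1+O(k^{-\gamma})\}}{\lambda_0(0)(m'+1)^2}.$$

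The Cauchy–Schwarz inequality completes the proof of (19).

By (18), formula (19) also holds for $\mathcal W_{m_1}$ and $\mathcal W_{m_3}$. The first of these gives $\|\ell^*_\rho\|\to1$. Subtracting the two squared distances gives $\|\Gamma_{m_3}\ell_\rho^*\|^2=O(k^{-c})$.

For the other coordinates, let $\bar z(s)=E(Z\mid\tilde C\ge s)$ and write $\dot\ell_b=-(z-\bar z)A-\bar zA$. The first term is orthogonal to all functions of $s$ and has Gram matrix $\mathcal I/\alpha_0^2$. The function $A(s)E\{ZI(\tilde C\ge s)\}/\max\{G(s),\delta\}$ is within $C\sqrt\delta$ of $\bar zA$ and has total variation $O(1/\delta)$. Its $j$th Chebyshev coefficient is thus $O(1/(\delta j))$, so it is within $C/(\delta\sqrt k)$ of $\mathcal Q_{m_1-w}$. Taking $\delta=k^{-1/3}$ and using (18),

$$\|\dot\ell_b-\Gamma_{m_1}\dot\ell_b+(z-\bar z)A\|=O(k^{-1/6}).$$

Since $\ell_\rho^*$ and the elements of $\mathcal W_{m_3}$ are functions of $s$, the remaining assertions follow. □

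**Proof of Theorem 1.** By Lemma 1(b), choose $B$ so that $\Theta_n(B)$ contains $\{\varrho\le k^2/\sqrt n\}$. With the notation of Lemma 5, let $\Omega_n$ be the set of $\theta$ with moments in $\mathcal K$ and

$$|\eta|\le k^{B+2}/\sqrt n,\qquad\|P\|_\infty\le k^{B'}/\sqrt n,\qquad\zeta\in\mathcal Z_n,$$

where $P=\mathsf SF$ and $B'$ is large. Then $\Theta_n(B)\subset\Omega_n\subset\Theta_n(B'+1)$. By Lemma 1(a), we may restrict both the posterior and the maximization to $\Omega_n$.

Put $u=\sqrt nK_n^{-1}\eta$, $Y_n=W_n(\ell^*)$ and

$$g^\parallel=\sqrt n\{\mathcal DP+\Gamma_{m_1}(\eta^T\dot\ell+\mathcal DF_\zeta)\},\qquad g_\zeta=\sqrt n(I-\Gamma_{m_1})\mathcal DF_\zeta,\qquad\kappa_\zeta=\langle\ell^*,g_\zeta\rangle .$$

By (17), $|\ell^*|\le k^C(1+|\log s|)$. Lyapunov's theorem and Lemma 7 give $Y_n\Rightarrow N(0,I)$.

By Lemma 5(a), $g_\theta$ differs from $g^\parallel+u^T\ell^*+g_\zeta$ by an element of $\mathcal W_J$ of norm at most $\varepsilon_n$. On a deterministic space of dimension $m$, expansion in an orthonormal basis shows that $\sup|W_n(g)|/\|g\|=O_P(\sqrt m)$. By Lemma 6, the log likelihood ratio is therefore, uniformly on $\Omega_n$,

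$$\Big\{W_n(g^\parallel)-\tfrac12\|g^\parallel\|^2\Big\}+\Big\{u^T(Y_n-\kappa_\zeta)-\tfrac12u^T\Sigma_nu\Big\}+\Big\{W_n(g_\zeta)-\tfrac12\|g_\zeta\|^2\Big\}+o_P(1).\tag{20}$$

By Lemma 4 and (17), $g_\zeta$ is within $\varepsilon_n$ of $\mathcal W_{m_3}\ominus\mathcal W_{m_1}$, a space of dimension $5w$. With Lemma 7 this gives, uniformly in $\zeta$,

$$|\kappa_\zeta|\le Ck^{-c}\|g_\zeta\|+\varepsilon_n,\qquad|W_n(g_\zeta)|\le O_P(\sqrt w)\|g_\zeta\|+o_P(1).\tag{21}$$

By (A2) and Lemma 5(b), the prior may be replaced by $du\,dP\,\omega_n(d\zeta)$.

First integrate over $P$. The map $P\mapsto g^\parallel$ is affine, and its linear part does not depend on $(u,\zeta)$. If $B'$ is large enough, (17) shows that its range contains the ball of radius $k$ in $\mathcal W_{m_1}$. The first bracket of (20) defines a Gaussian law with identity covariance, dimension at most $k$, and mean of norm $O_P(\sqrt k)$. This law gives the ball probability $1-o_P(1)$. So the integral is free of $(u,\zeta)$ up to a uniform factor $1+o_P(1)$.

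Next integrate over $u$, whose range contains a ball of radius tending to infinity. The integral is always at most $C\exp(2|Y_n|^2+2|\kappa_\zeta|^2)$. On the set in Lemma 5(c), where $\|g_\zeta\|\le\varepsilon_n$, it is at least $c$ with probability tending to one. By (21) and Lemma 5(c), the posterior probability of $\{\|g_\zeta\|>w^2\}$ is at most

$$O_P(1)\exp(w^3-w^4/4)=o_P(1).$$

On the complement, $|\kappa_\zeta|\le Ck^{-c}w^2+\varepsilon_n\to0$. Hence the posterior of $u$ is within $o_P(1)$ of $N(Y_n,I)$ in total variation.

Finally, let $(\hat u,\hat P,\hat\zeta)$ be the coordinates of the maximum likelihood estimator. With probability tending to one, the first bracket of (20) has the same maximum over $P$ for all $(u,\zeta)$. The true value of $\zeta$ has $g_\zeta=0$. Comparison with this value and $u=0$ gives

$$0\le2|Y_n|^2+2|\kappa_{\hat\zeta}|^2+W_n(g_{\hat\zeta})-\tfrac12\|g_{\hat\zeta}\|^2+o_P(1).$$

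By (21), $\|g_{\hat\zeta}\|=O_P(\sqrt w)$ and $\kappa_{\hat\zeta}=o_P(1)$. Maximizing (20) with $\zeta=\hat\zeta$ held fixed now gives $\hat u=Y_n+o_P(1)$.

The vector $u$ equals $((\alpha-\alpha_0)/\sigma_n,\sqrt n\,\mathcal I^{1/2}(\beta-\beta_0))$, apart from a deterministic factor $1+o(1)$ in the first coordinate. Both assertions follow. □

## Appendix B: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (a) Contiguity implies that $\sqrt n\,\varrho(\theta_n)$ is bounded, so $\theta_n\in\Theta_n(B)$. Also $\|g_{\theta_n}\|$ is bounded. Otherwise, by Lemma 6, the likelihood ratio would tend to zero in probability along a subsequence, contradicting contiguity.

Let $u_n$ and $\zeta_n$ be the coordinates of $\theta_n$. Then $\|u_n^T\ell^*+g_{\zeta_n}\|$ is bounded. By (21) and Lemma 7, both $u_n$ and $\|g_{\zeta_n}\|$ are bounded, and $\langle\ell^*,g_{\theta_n}\rangle=u_n+o(1)$. Lyapunov's theorem, Lemma 6 and Le Cam's third lemma, applied along subsequences, give $Y_n-u_n\Rightarrow N(0,I)$ under $\theta_n$. By contiguity, the approximations of the posterior by $N(Y_n,I)$ and of $\hat u$ by $Y_n$ remain valid. This proves (a).

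(b) Take $\rho-1=t\sigma_n/\alpha_0$ and $b=0$. Define $P_*\in\mathcal P_{m_1}$ by $\mathcal DP_*=\Gamma_{m_1}\dot\ell_\rho$. By (17), $\|P_*\|_\infty\le k^C$.

Consider the functionals $\nu$ with $\nu(1)=0$, $\nu(x^l)=0$ for $m_1<l\le m_2$, and $\nu_j=0$ for $m_2<j\le J$. They are parametrized linearly by $P^\circ$, and Lemma 2 gives (12)–(14) for them. We can therefore choose one with $\mathsf SF=-(\rho-1)P_*$. It satisfies $\|F-\mathsf SF\|_\infty\le\varepsilon_n/\sqrt n$ and, as in (16), $\max_j|\nu_j|\le4^{-w}$.

Let $q$ be the polynomial of degree at most $J$ that represents $\nu$ in $L_2(Q_0)$. Then $\int q\,dQ_0=0$, and by (10),

$$\|q\|_\infty^2\le k^C\int q^2dQ_0=k^C\nu(q)\le\varepsilon_n\|q\|_\infty .$$

So $dQ=(1+q)\,dQ_0$ is a probability measure, and the corresponding $H_{n,t}$ satisfies $dH_{n,t}/dH_0\to1$ uniformly. For this parameter, $g_\theta=(1+o(1))t\ell_\rho^*+O(\varepsilon_n)$. By Lemma 6, the log likelihood ratio is $tW_n(\ell_\rho^*)-t^2/2+o_P(1)$.

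The submodel is thus contiguous and locally asymptotically normal, with unit information for $t$. The stated inequality is the local asymptotic minimax theorem for this submodel (van der Vaart and Wellner, 1996, Theorem 3.11.5). □

**Proof of Theorem 3.** (a) Under either prior, the subjects are partitioned according to their latent scales. Given the partition, the distinct scales are i.i.d. $H_b$. For a partition with $K$ blocks of sizes $n_1,\dots,n_K$, the ratio of its probability under the finite prior to that under $\Pi$ is

$$\Lambda=\prod_{j=1}^K\Big\{\Big(1-\frac{j-1}N\Big)_+\prod_{i=1}^{n_j-1}\Big(1+\frac M{Ni}\Big)\Big\}.$$

The posterior of $(\alpha,\beta)$ and the partition under the finite prior is therefore the posterior under $\Pi$ reweighted by $\Lambda$. We have

$$1-K^2/N\le\Lambda\le\exp\{MK(1+\log n)/N\}\le e^K .$$

So $\Lambda\to1$ uniformly on $\{K\le C_1\log^2n\}$, for any fixed $C_1$.

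Under $\Pi$, $K$ is a sum of independent Bernoulli variables with means $M/(M+i-1)$, which gives $Ee^{2K}\le n^C$. By Fubini's theorem, the unnormalized posterior integral of $e^KI(K>C_1\log^2n)$ has expectation at most $n^Ce^{-C_1\log^2n}$. For large $C_1$, the lower bound in Lemma 1(a) shows that the normalized integral tends to zero in probability. Hence the posterior mean of $|\Lambda-1|$ tends to zero in probability, which proves (a).

(b) By Lemmas 1(b) and 4, a parameter within the stated distance has its moments in $\mathcal K$. By Lemma 3(b), the square of every nonzero polynomial of degree at most $m_2/2$ then has a positive integral under $Q$. So $H$ has more than $m_2/2\sim\log n/(4\log\log n)$ support points. □
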